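# The sharp threshold in smoothed compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\in\mathbb R^{m\times n}$ be an arbitrary matrix with entries bounded by $L$, and let $R$ have independent, possibly heavy-tailed, entries of variance one. For $m=o(n)$ and sparsity $s\gg\log^2n$, we determine the asymptotically exact constants in the robust null space property of $M+R$ for the worst seed $M$. They do not depend on the laws of the entries of $R$. In particular, $\ell_1$-minimisation has a sharp threshold for reconstructing all $s$-sparse vectors at
$$m=2\psi\,(1+L^2)\,s\log(n/m),\qquad \psi\log\psi-\psi+1=\frac1{1+L^2},\quad\psi\ge1 .$$
For $L=0$ the leading constant is the $2e$ of Donoho and Tanner. We also give a polynomial-time decoder which, knowing $R$, reconstructs all $s$-sparse vectors robustly from $O(Ls\log(en/s))$ measurements when $L\ge2$. The main tool is a Gaussian form of Urysohn's inequality.

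## 1. Introduction

**Synopsis.** A sparse vector $x\in\mathbb R^n$ is to be reconstructed from $m\ll n$ linear measurements $Ax$. Random matrices make this possible with few rows. Aigner-Horev, Hefetz and Trushkin [1] showed that only part of $A$ needs to be random: a fixed bounded *seed* $M$ becomes a good measurement matrix once independent noise $R$ is added to it. Their bounds are sufficient conditions, with unspecified constants that grow with the tails of the noise. This leaves open how many measurements a seed really costs, and whether heavy tails cost anything.

We answer both questions. For noise of variance one and $\|M\|_\infty\le L$, our results say the following.

1. For one signal fixed in advance, the worst seed multiplies the effective sparsity by exactly $1+L^2$. For all signals at once there is a further explicit factor $\psi\in[1,e]$. See Corollary 1.1.
2. These thresholds, and the optimal stability and robustness constants, are the same for every noise with bounded fourth moments whose columns are not abnormally long. See Theorem 1.2.
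3. A decoder that is told the noise can work far below these thresholds, at a cost linear in $L$. See Theorem 1.5.

**Smoothed analysis.** Following Spielman and Teng [21], an adversary chooses an input, the input is perturbed at random, and performance is measured for the worst initial choice. The quantity of interest is the dependence on the ratio of input to noise. Here that ratio is $L$, and it may grow with $n$.

**Null space properties.** A matrix $A$ has the *null space property* (NSP) relative to $S\subseteq[n]$ if $\|v_S\|_1<\|v_{\bar S}\|_1$ for all non-zero $v\in\ker A$. This holds exactly when $\ell_1$-minimisation reconstructs every vector supported on $S$. We write $\mathrm{NSP}(s)$ if it holds for all $|S|\le s$. The *robust* null space property with constants $\rho<1$ and $\tau$ asks that
$$\|v_S\|_1\le\rho\|v_{\bar S}\|_1+\tau\|Av\|_2\qquad(v\in\mathbb R^n,\ |S|\le s).\tag{1.1}$$
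It extends the guarantee to noisy measurements and approximately sparse signals [11, Chapter 4].

**NSPs of random matrices.** For Gaussian matrices and $m/n\to0$, Donoho and Tanner [10] counted faces of projected polytopes. They located the threshold for a single signal at $2s\log(n/m)$, and showed that $(2e+o(1))s\log(n/m)$ rows give $\mathrm{NSP}(s)$. Universality of the single-signal threshold, for centred matrices with $m$ proportional to $n$, is proved in [2, 19]. For heavy-tailed entries, the optimal order of $m$ is obtained in [9, 17].

**Smoothed analysis in compressed sensing.** Assuming control of the first $\log(en)$ moments of the noise, [1] proves an $\ell_2$ form of (1.1) for $M+R$ once $m$ exceeds a power of $\log n$ and
$$m\gtrsim s\log(en/s)+\min\{\|M\|_\infty^2\,s\log n,\ \|M\|_{\mathsf F,s}^2\}.$$
Here $\|M\|_{\mathsf F,s}$ is the largest Frobenius norm of $s$ columns. No lower bound in terms of the seed is given there.

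### 1.1 Our results

**Notation.** All parameters may depend on $n\to\infty$, and a.a.s. means with probability $1-o(1)$. Write $A_j$ for the $j$th column of $A\in\mathbb R^{m\times n}$, and set
$$\|A\|_{\mathsf c}:=m^{-1/2}\max_j\|A_j\|_2,\qquad \lambda:=1+L^2,\qquad \ell:=\log(n/m).$$
Since $\|M\|_{\mathsf c}\le\min\{\|M\|_\infty,\|M\|_{\mathsf F,s}/\sqrt m\}$, this norm accommodates both classes of seeds in [1].

A random matrix is *standard* if its entries are independent, with mean zero, variance one and fourth moment at most a constant $K$. They need not be identically distributed. A standard matrix $R$ is *tame* if a.a.s. $\|R\|_{\mathsf c}\le1+o(1)$. By the inequalities of Bernstein and Rosenthal, each of the following implies tameness:

- uniformly sub-gaussian entries and $m\gg\log n$;
- $\|R_{ij}\|_p=O(p^\alpha)$ for $p\le\log(en)$, as in [1], and $m\gg(\log n)^{2\alpha+1}$;
- bounded $q$th moments for a fixed $q\ge4$, and $m\gg n^{4/q}$.

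**The threshold.** We begin with the principal consequence of the main result.

**Corollary 1.1.** *Let $s\gg\log^2n$, $\lambda s=o(n)$ and $\lambda\to\lambda_0\in[1,\infty]$. Let $\psi\ge1$ solve $\psi\log\psi-\psi+1=1/\lambda_0$. Fix $\theta>0$, let*
$$m\sim2\theta\,\lambda s\log\frac n{\lambda s},$$
*and let $R$ be tame.*

*(a) If $\theta>\psi$, then for all seeds with $\|M\|_{\mathsf c}\le L$, the matrix $M+R$ a.a.s. has $\mathrm{NSP}(s)$.*

*(b) If $\theta<\psi$, then for some seeds with $\|M\|_\infty\le L$, it a.a.s. does not.*

*For the NSP relative to one set of size $s$ fixed in advance, both statements hold with $1$ in place of $\psi$.*

Thus the threshold is about $5.44\,s\log(n/s)$ for $L=0$ and about $8.62\,s\log(n/s)$ for $L=1$. For $L\to\infty$ it is $(2+o(1))L^2s\log(n/(L^2s))$.

**Exact constants.** The main result identifies $\rho$ and $\tau$ in (1.1), on both sides of the threshold.

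**Theorem 1.2.** *Let $R$ be tame, $s\to\infty$ and $m=o(n)$, and suppose that*
$$\frac{2s\ell}m\to\eta,\qquad\frac{2\lambda s\ell}m\to\omega\in(0,\infty).\tag{1.2}$$
*Let $a\in(0,1]$ solve $a-1-\log a=\eta$. Fix $\varepsilon>0$ and write $A:=M+R$.*

*(i) For all seeds with $\|M\|_{\mathsf c}\le L$, a.a.s. every $v\in\mathbb R^n$ and every $|S|\le s$ satisfy*
$$(\sqrt a-\varepsilon)\|v_S\|_1\le\sqrt\omega\,\|v_{\bar S}\|_1+\sqrt{s/m}\,\|Av\|_2.\tag{1.3}$$

*(ii) If $\lambda s\gg\ell^2$, then there are seeds with entries in $\{0,\pm L\}$ for which a.a.s. some $|S|=s$ and some $v\in\ker A$ with $v_S\ne0$ satisfy*
$$\max\Big\{\sqrt\omega\,\|v_{\bar S}\|_1,\ \sqrt{s/m}\,\|Av_S\|_2\Big\}\le(\sqrt a+\varepsilon)\|v_S\|_1.\tag{1.4}$$

*(iii) If $S$ is one set of size $s$ fixed in advance, then (i) and (ii) hold with $1$ in place of $a$.*

Testing (1.1) on the vectors $v$ and $v_S$ of part (ii) shows that the best constants for the worst seed are
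$$\rho\sim\sqrt{\frac{2(1+L^2)s\log(n/m)}{am}},\qquad\tau\sim\sqrt{\frac s{am}}.$$
By part (i), they are attained simultaneously.

**Remark 1.3.** To obtain Corollary 1.1, note that there $\ell\sim\log(n/(\lambda s))$, so $\omega=1/\theta$ and $\eta=\omega/\lambda_0$. We have $a>\omega$ exactly when $\omega<1$ and $\omega-1-\log\omega>\eta$, that is, when $\theta>\psi$. Likewise $a<\omega$ when $\theta<\psi$.

**Remark 1.4.** The order $L^2$ is unavoidable for any decoder whose $\ell_1$-error on every signal is at most $C$ times the $\ell_1$-distance of that signal from the $s$-sparse vectors. Indeed, as in [8], $v_S$ and $-v_{\bar S}$ have the same measurements, so $\|v\|_1\le C\|v_{\bar S}\|_1$. By (1.4), this forces $\omega\le C^2$.

**A known perturbation.** Whoever repairs a seed by adding noise knows that noise. For exactly sparse signals, this knowledge saves a factor of order $L$.

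**Theorem 1.5.** *For every $K$ there are a constant $C$ and a randomised algorithm with the following property. Let $L\ge1$ and*
$$CLs\log(en/s)\le m\le n .$$
*Let $\|M\|_{\mathsf c}\le L$, and let $R$ be standard with $\|R\|_{\mathsf c}\le L$ a.a.s. The algorithm is given $s$, $M$, $R$ and an independent copy of $R$.*

*Then a.a.s. the following holds simultaneously for all $s$-sparse $x$, all $\delta>0$ and all $y$ with $\|y-(M+R)x\|_2\le\delta$. On input $(y,\delta)$, the algorithm returns $\hat x$ with $\|\hat x-x\|_2\le C\delta/\sqrt m$, using $n^{O(1)}\log(2+\|y\|_2/\delta)$ arithmetic operations.*

#### 1.1.1 Overarching argument

The NSP fails when some $u$ supported on $S$, with $\|u\|_1=\sqrt s$, has
$$Au\in\sqrt s\,\operatorname{conv}\{\pm A_j:j\notin S\}.$$
The seed controls the shape of this polytope and the position of $Mu$ relative to it. However, the polytope has only $2n$ vertices, of bounded length, and this limits its local mean width. Among convex sets of given mean width, a centred ball has the largest Gaussian measure. So no seed can do more harm than a ball of radius $\sqrt{\omega m}$.

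The shortest of the relevant vectors $Ru$ has length about $\sqrt{am}$, and comparing the two lengths gives (1.3). For the converse, a seed of random signs produces a polytope that reaches this ball in the required direction.

#### 1.1.2 Our contribution

Theorem 1.2 replaces the sufficient conditions of [1] by an exact law with a matching converse. The face counts of [10] require a rotation invariant kernel, and the small-ball method used in [1, 9, 17] loses constant factors. Our argument avoids both restrictions.

Several ingredients are borrowed. The width estimate in Section 4 is Maurey's empirical method, localised as by Bellec [3], with the constant kept sharp. Section 5 uses Frieze's combination of a second moment with concentration [12], and a truncation familiar from importance sampling [7]. Proposition 3.3 is known up to a constant factor for identically distributed columns [13]. The auxiliary lemmas follow [1, 17, 18].

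The decoder of Theorem 1.5 combines iterative hard thresholding [4] with a correction reminiscent of the debiased Lasso [15, 23]. For comparison, [6, 16] give evidence that efficient algorithms need about $s^2$ rows for certain Gaussian designs. After rescaling, those designs have the form $M+R$ with $L\asymp\sqrt s$, but only the sum is revealed. At this value of $L$, Theorem 1.5 needs $O(s^{3/2}\log n)$ rows.

## 2. A Gaussian Urysohn inequality

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^m$, $\gamma$ is its law, and $B_2$ is the Euclidean unit ball. The *width* of a compact set $Q$ is $w(Q):=\mathbb E\max_{q\in Q}\langle\xi,q\rangle$. Set
$$I(x):=\tfrac12(x-1-\log x).$$
This function decreases strictly on $(0,1]$, and Chernoff's bound gives
$$\mathbb P\{\|\xi\|_2^2\le xm\}\le e^{-mI(x)}\qquad(0<x\le1).\tag{2.1}$$
The standard concentration inequalities used below can be found in [5]. The next lemma is classical.

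**Lemma 2.1.** *If $Q\subset\mathbb R^m$ is non-empty, compact and convex, then $\gamma(Q)\le\gamma(\varrho B_2)$, where $\varrho:=w(Q)/\mathbb E\|\xi\|_2$.*

*Proof.* For orthogonal maps $U_1,\dots,U_N$, log-concavity and rotation invariance give $\gamma\big(\frac1N\sum_iU_iQ\big)\ge\gamma(Q)$. By Hadwiger's theorem on rotation means [20, Section 3.3], a suitable sequence of such Minkowski averages converges to a centred ball in the Hausdorff metric. All the averages have width $w(Q)$, so the ball has radius $\varrho$. ∎

## 3. Proof of the main result: Theorem 1.2

### 3.1 Core ingredients

Sections 3–5 are set under the asymptotic assumptions of Theorem 1.2. These give $\ell\to\infty$ and $m\asymp\lambda s\ell$, whence
$$m/\ell\to\infty,\quad\lambda s=o(m),\quad\log n=o(m),\quad s\log(n/s)=(I(a)+o(1))m.\tag{3.1}$$
Our statements concern arbitrary sequences of vectors and sets, so their $o(1)$ terms are uniform over these objects.

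Call a unit vector $u$ *flat* if $\|u\|_\infty\le2s^{-1/4}$. The coordinates of $Ru$ are independent. For flat $u$ they converge in law to $N(0,1)$, uniformly, by Lyapunov's central limit theorem. The bivariate version holds for two flat vectors.

The first proposition drives part (i).

**Proposition 3.1.** *Fix $\beta,r\ge0$ with $0<\beta+r<1$. Let $u$ be flat. Let $P$ be a deterministic translate of the convex hull of at most $2n$ points, each of norm at most $(\beta+o(1))m/\sqrt{2\ell}$. Then*
$$\mathbb P\{\operatorname{dist}(Ru,P)\le r\sqrt m\}\le\exp\big(-mI((\beta+r)^2)+o(m)\big).$$

The next two drive part (ii). Let $J_1,\dots,J_s\subset[n]$ be disjoint blocks of size $b:=\lfloor n/(2s)\rfloor$. Let $\mathcal U$ consist of the $b^s$ unit vectors having exactly one entry $s^{-1/2}$ in each block and zeros elsewhere.

**Proposition 3.2.** *For fixed $\varepsilon>0$, a.a.s. some $u\in\mathcal U$ has $\|Ru\|_2^2\le(a+\varepsilon)m$ and $\|Ru\|_3^3=O(m)$. Any $u\in\mathcal U$ fixed in advance a.a.s. satisfies this with $1$ in place of $a$.*

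**Proposition 3.3.** *Fix $\varepsilon>0$, and let $B\in\mathbb R^{m\times N}$ be standard, with $N\ge n/2$. Let $y$ be deterministic, with $\|y\|_\infty=o(1)$ and $\|y\|_2^2\le2(1-\varepsilon)\ell$. Then a.a.s. $y=Bz$ for some $z$ with $\|z\|_1\le1+o(1)$.*

We also need three auxiliary facts. The first two hold for all dimensions.

**Lemma 3.4.** *There are $c,C>0$, depending only on $K$, as follows. Let $R$ be standard, $M$ arbitrary, $k\in[n]$ and $m\ge Ck\log(en/k)$. With probability at least $1-e^{-cm}$, every $k$-sparse $x$ satisfies $\|(M+R)x\|_2\ge c\sqrt m\|x\|_2$.*

**Lemma 3.5.** *Let $|S|=k$ and $0<\delta\le1$. For every matrix $A$ and every $u\in\mathbb R^S$, some $u'\in\delta k^{-1/2}\mathbb Z^S$ has*
$$\|u-u'\|_\infty\le\delta k^{-1/2},\qquad\|A(u-u')\|_2\le\delta\sqrt m\|A\|_{\mathsf c}.$$
*For $D\ge1$, this lattice has at most $(CD/\delta)^k$ points of norm at most $D$, with $C$ absolute.*

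**Lemma 3.6.** *In the setting of Theorem 1.2(i), a.a.s. $\|A\|_{\mathsf c}^2\le(1+o(1))\lambda$ and*
$$\|v\|_2\le C_1\big(\|v\|_1/\sqrt s+\|Av\|_2/\sqrt m\big)\qquad(v\in\mathbb R^n),\tag{3.2}$$
*where $C_1$ depends only on $K$ and $\omega$.*

The propositions are proved in Sections 4 and 5, and the lemmas in Appendix A. We first deduce the theorem.

### 3.2 Proof of part (i)

It suffices to treat $|S|=s$ and to prove (1.3) with $7\varepsilon$ in place of $\varepsilon$, where $7\varepsilon<\sqrt a$.

Suppose that the conclusions of Lemma 3.6 hold and that $(S,v)$ violates this inequality. Scale $v$ so that $u:=v_S$ has $\|u\|_1=\sqrt s$. Then
$$\beta_0:=\sqrt{\omega/s}\,\|v_{\bar S}\|_1\quad\text{and}\quad r_0:=\|Av\|_2/\sqrt m$$
satisfy $\beta_0+r_0<\sqrt a-7\varepsilon$. In particular, (3.2) bounds $\|u\|_2$ by a constant.

Apply Lemma 3.5 with $\delta=\varepsilon/\sqrt{2\lambda}$. The resulting lattice point $u'$ satisfies
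$$\|u'\|_2\le C_2,\qquad\|u'\|_1\ge(1-\varepsilon)\sqrt s,\tag{3.3}$$
for a constant $C_2$, and $\|A(u-u')\|_2\le\varepsilon\sqrt m$. Round $\beta_0$ and $r_0+\varepsilon$ up to multiples $\beta$ and $r$ of $\varepsilon$. Then $\beta+r\le\sqrt a-4\varepsilon$, and
$$\operatorname{dist}\Big(Au',\ \beta\sqrt{s/\omega}\,\operatorname{conv}\{\pm A_j:j\notin S\}\Big)\le r\sqrt m,\qquad\max_{j\notin S}\|A_j\|_2^2\le(1+o(1))\lambda m.\tag{3.4}$$

We bound the probability of (3.4) for fixed $S,u',\beta,r$. Let $u^\flat$ retain the entries of $u'$ of modulus at most $s^{-1/4}$. By (3.3), the discarded entries have $\ell_1$-norm at most $C_2^2s^{1/4}=o(\sqrt s)$. Hence
$$\|u^\flat\|_2\ge\|u^\flat\|_1/\sqrt s\ge1-2\varepsilon,$$
and $u^\flat/\|u^\flat\|_2$ is flat.

Condition on all columns of $R$ outside the support of $u^\flat$. This fixes both $Au'-Ru^\flat$ and the polytope in (3.4). If the second condition in (3.4) holds, then by (1.2) the vertices of that polytope have norm at most $(\beta+o(1))m/\sqrt{2\ell}$.

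Divide by $\|u^\flat\|_2$ and apply Proposition 3.1 with parameters $\beta/(1-2\varepsilon)$ and $r/(1-2\varepsilon)$. Their sum is at most $\sqrt a-2\varepsilon$. So (3.4) has probability at most
$$\exp\big(-mI((\sqrt a-2\varepsilon)^2)+o(m)\big).$$

There are $O(1)$ pairs $(\beta,r)$. By (3.1), there are $(C\sqrt\lambda/\varepsilon)^s=e^{o(m)}$ points $u'$ for each $S$, and $e^{mI(a)+o(m)}$ sets $S$. Since $I((\sqrt a-2\varepsilon)^2)>I(a)$, a union bound proves (i).

For a single $S$ there is no union over sets. As $I(1)=0$, the same argument then applies with $a=1$. ∎

### 3.3 Proof of part (ii)

Let $J_0$ be the complement of $J_1\cup\dots\cup J_s$, so that $|J_0|\ge n/2$. Let $M$ vanish outside the columns in $J_0$, and give those columns independent uniform entries $\pm L$. We prove (1.4) for this random seed. Averaging then yields a deterministic one.

Let $B$ consist of the columns $A_j/\sqrt\lambda$ with $j\in J_0$. It is standard, with constant $K+3$, and independent of the remaining columns.

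By Proposition 3.2, a.a.s. the remaining columns provide $u\in\mathcal U$ for which $g:=Au=Ru$ satisfies
$$\|g\|_2\le(\sqrt a+\varepsilon/4)\sqrt m,\qquad\|g\|_3^3=O(m).$$
Condition on those columns, and set $\mu:=(\sqrt a+\varepsilon/2)\sqrt{\lambda s/\omega}$ and $y:=g/\mu$. By (1.2),
$$\|y\|_2^2\le(2+o(1))\Big(\frac{\sqrt a+\varepsilon/4}{\sqrt a+\varepsilon/2}\Big)^2\ell,\qquad\|y\|_\infty^3\le\|y\|_3^3=O\Big(\frac\ell{\sqrt{\lambda s}}\Big)=o(1).$$
Proposition 3.3 a.a.s. gives $z\in\mathbb R^{J_0}$ with $Bz=y$ and $\|z\|_1\le1+o(1)$.

The vector $v:=u-\mu z/\sqrt\lambda$ lies in $\ker A$. With $S:=\operatorname{supp}u$, we have $\|v_S\|_1=\sqrt s$, $Av_S=g$ and
$$\sqrt\omega\,\|v_{\bar S}\|_1\le(\sqrt a+\varepsilon/2+o(1))\sqrt s .$$
This proves (1.4).

For a prescribed $S$, choose the blocks so that $S$ meets each of them once, and use the second assertion of Proposition 3.2. This completes (iii). ∎

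## 4. Hitting a polytope: proof of Proposition 3.1

**The Gaussian case.** We first prove the bound with $\xi$ in place of $Ru$. Fix $T>1$ with $(T-1)^2/2>I((\beta+r)^2)$. The event $\|\xi\|_2>T\sqrt m$ has probability at most $e^{-(T-1)^2m/2}$ and may be discarded. It remains to bound $\gamma(P'+r\sqrt mB_2)$, where
$$P':=P\cap(T+1)\sqrt m\,B_2 .$$
We may assume that $P'$ is non-empty. We claim that
$$w(P')\le(\beta+o(1))m.\tag{4.1}$$
Given (4.1), the radius $\varrho$ in Lemma 2.1 for $P'+r\sqrt mB_2$ is at most $(\beta+r+o(1))\sqrt m$, and (2.1) gives the required bound.

To prove (4.1), write $P=p_0+\operatorname{conv}\{p_1,\dots,p_{2n}\}$, where $\|p_i\|_2\le D=(\beta+o(1))m/\sqrt{2\ell}$ for $i\ge1$. Put $k:=\lceil m/\ell^2\rceil$, so that $k\ell=o(m)$.

Let $\mathcal Y$ be the set of all points $p_0+\frac1k(p_{i_1}+\dots+p_{i_k})$. Then
$$\log(|\mathcal Y|+1)\le\log\binom{2n+k}k\le k\log\frac{3en}k\le(1+o(1))k\ell .$$
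Let $Z$ be the maximum of $0$ and the variables $\langle\xi,y\rangle/\|y\|_2$ with $y\in\mathcal Y\setminus\{0\}$. It follows that $\mathbb EZ\le(1+o(1))\sqrt{2k\ell}$.

Given $p\in P'$, sample $k$ vertices independently according to the weights in a convex combination representing $p$. This yields a random $Y\in\mathcal Y$ with
$$\mathbb EY=p,\qquad\mathbb E\|Y\|_2^2\le(T+1)^2m+D^2/k.$$
Therefore, for every $\xi$ and every $p\in P'$,
$$\langle\xi,p\rangle=\mathbb E_Y\langle\xi,Y\rangle\le Z\sqrt{(T+1)^2m+D^2/k}.$$
Taking the supremum over $p$ and then the expectation gives
$$w(P')^2\le(1+o(1))\big(2(T+1)^2mk\ell+2D^2\ell\big)=(\beta^2+o(1))m^2 .$$

**The general case.** Put $g:=Ru$. By the central limit theorem and the quantile coupling, there are independent pairs $(g_i,\xi_i)$ and $\delta\to0$ such that $\mathbb P\{|g_i-\xi_i|>\delta\}\le\delta$ for all $i$.

Let $J:=\{i:|g_i-\xi_i|>\delta\}$ and $\alpha:=(\log(1/\delta))^{-1/2}$. Then
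$$\mathbb P\{|J|>\alpha m\}\le2^m\delta^{\alpha m},$$
which decays faster than any exponential in $m$. Since $\alpha\to0$, only $e^{o(m)}$ sets have size at most $\alpha m$.

For each such value of $J$, delete the coordinates in $J$. The projection of $P$ satisfies the hypothesis in the remaining dimension $(1-o(1))m$. If $\operatorname{dist}(g,P)\le r\sqrt m$, then the projection of $\xi$ lies within $(r+\delta)\sqrt m$ of the projection of $P$. The Gaussian case and a union bound over $J$ finish the proof. ∎

## 5. The extremal seed

### 5.1 Proof of Proposition 3.2

For a unit vector $u$, each coordinate of $Ru$ has fourth moment at most $K+3$. The weak law of large numbers thus gives the assertion for a fixed $u$, and with it the case $a=1$.

So assume $a+\varepsilon<1$, and put $x:=a+\varepsilon/3$. Call $u\in\mathcal U$ *good* if $\|Ru\|_2^2\le xm$ and $\|Ru\|_3^3\le2m$. Let $Z$ count the good vectors.

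**First moment.** Fix $x'\in(0,x)$ and tilt the law of $Ru$ by $\exp(-\frac12(1/x'-1)\|Ru\|_2^2)$. The normalising constant is $(x')^{m/2}e^{o(m)}$. Under the tilted law the coordinates are independent, and they converge to $N(0,x')$ together with all their moments.

Hence, with tilted probability $1-o(1)$, the vector $u$ is good and $\|Ru\|_2^2=(x'+o(1))m$. Undoing the tilt gives $\mathbb P\{u\text{ is good}\}\ge e^{-mI(x')-o(m)}$. Letting $x'\uparrow x$, we obtain
$$\mathbb EZ\ge e^{-o(m)}\Lambda,\qquad\Lambda:=b^se^{-mI(x)}.$$
Here $\Lambda\ge1$ for large $n$, by (3.1) and $I(x)<I(a)$.

**Second moment.** Suppose that $u$ and $u'$ agree on exactly $qs$ blocks, so that $\langle u,u'\rangle=q$. Put $p:=2-q$, $\beta:=1/x-1$ and $t:=p\beta/2$. By the bivariate central limit theorem,
$$\mathbb E\exp\Big(-\tfrac t2\big((Ru)_i^2+(Ru')_i^2\big)\Big)=\big((1+t)^2-t^2q^2\big)^{-1/2}+o(1).$$
Since $p(1+q)\ge2$ and $1\le p\le2$,
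$$(1+t)^2-t^2q^2=1+p\beta+\tfrac14p^2(1-q^2)\beta^2\ge1+p\beta+\tfrac12p(p-1)\beta^2\ge(1+\beta)^p.$$
By Markov's inequality, both vectors are good with probability at most
$$e^{txm}(1+\beta)^{-pm/2}e^{o(m)}=e^{-pmI(x)+o(m)}.$$
There are at most $2^sb^{ps}$ such ordered pairs. Summing over $q$ gives $\mathbb EZ^2\le e^{o(m)}\Lambda^2$, and so
$$\mathbb P\{Z>0\}\ge e^{-o(m)}.\tag{5.1}$$

**Concentration.** Let $\chi(y):=y^2+\varepsilon|y|^3/6$ and
$$X:=\min_{u\in\mathcal U}\sum_i\chi((Ru)_i).$$
If $Z>0$, then $X\le(a+2\varepsilon/3)m$.

Let $X_i$ be the same minimum with row $i$ omitted, attained at a vector $u^{(i)}$ chosen independently of that row. Then
$$0\le X-X_i\le\chi((Ru^{(i)})_i).$$
Expose the rows one at a time, writing $\mathbb E_i$ for expectation given the first $i$ rows. The martingale differences of $X$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})(X-X_i)$. For a constant $C$, they therefore satisfy $D_i\ge-C$ and $\mathbb E_{i-1}|D_i|^{4/3}\le C$.

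Since $e^y\le1+y+|y|^{4/3}$ for $y\le1$, we get
$$\mathbb Ee^{-t(X-\mathbb EX)}\le e^{Ct^{4/3}m}\qquad(0<t\le1/C).$$
Thus $\mathbb P\{X\le\mathbb EX-\delta m\}$ is exponentially small in $m$ for every fixed $\delta>0$.

Comparison with (5.1) yields $\mathbb EX\le(a+2\varepsilon/3+o(1))m$. Moreover,
$$\mathbb E(X-\mathbb EX)_+=\mathbb E(\mathbb EX-X)_+=o(m).$$
Hence a.a.s. $X\le(a+\varepsilon)m$, and a minimiser has both required properties. ∎

### 5.2 Proof of Proposition 3.3

We reweight the columns so that their mean becomes $y$. Choose $T\to\infty$ with $T\|y\|_\infty\to0$, and set
$$\phi_{ij}:=\frac{B_{ij}\mathbf 1\{|B_{ij}|\le T\}-\mathbb E\,B_{ij}\mathbf 1\{|B_{ij}|\le T\}}{\mathbb E\,B_{ij}^2\mathbf 1\{|B_{ij}|\le T\}}.$$
Then $\mathbb E\phi_{ij}=0$, $\mathbb E\phi_{ij}B_{ij}=1$, $\mathbb E\phi_{ij}^2=1+o(1)$ and $|y_i\phi_{ij}|=o(1)$, all uniformly.

Consequently $f_j:=\prod_i(1+y_i\phi_{ij})$ is the density of a probability measure $\mathbb Q_j$. Under $\mathbb Q_j$, the column $B_j$ has mean $y$ and independent coordinates of variance at most $2$.

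Also under $\mathbb Q_j$, Taylor expansion shows that $\log f_j$ has mean $(\frac12+o(1))\|y\|_2^2$ and variance $O(\ell)$. Put $\Theta:=e^{(1-\varepsilon/2)\ell}$, which is $o(N/m)$. Chebyshev's inequality gives $\mathbb Q_j\{f_j>\Theta\}=o(1)$.

The weights $W_j:=f_j\mathbf 1\{f_j\le\Theta\}$ therefore satisfy
$$\mathbb EW_j=1-o(1),\qquad\mathbb EW_j^2\le\Theta,\qquad\mathbb EW_j^2\|B_j-y\|_2^2\le2\Theta m.$$
Applying Cauchy–Schwarz in each direction also gives
$$\|\mathbb EW_j(B_j-y)\|_2=\|\mathbb E_{\mathbb Q_j}(B_j-y)\mathbf 1\{f_j>\Theta\}\|_2\le\sqrt{2\mathbb Q_j\{f_j>\Theta\}}=o(1).$$

The columns are independent, so $\frac1N\sum_jW_j\to1$ and $\|\frac1N\sum_jW_j(B_j-y)\|_2\to0$ in probability. Thus a.a.s. a convex combination of the columns differs from $y$ by a vector $e$ with $\|e\|_2=o(1)$.

Finally, apply Lemma 3.4 to $B^\top$, with zero seed and $k=m$. It shows that a.a.s. all $m$ singular values of $B$ are at least $c\sqrt N$. Hence $e=Bz'$ for some $z'$ with
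$$\|z'\|_1\le\sqrt N\|z'\|_2\le\|e\|_2/c=o(1).\qquad∎$$

## 6. Below the threshold: proof of Theorem 1.5

The decoder regresses the current residual on the seed and correlates what is left with the noise. A Gaussian dither keeps the regression from absorbing the contribution of the noise.

### 6.1 Reduction to random signs

Let $A:=M+R$, let $R'$ be the independent copy, and put $T:=2\sqrt K$. Set $E_{ij}:=(R_{ij}-R'_{ij})/2$ if this number has modulus at most $T$, and $E_{ij}:=0$ otherwise. Then $\mathbb EE_{ij}^2\ge\frac12-K/T^2=\frac14$.

Exchanging $R_{ij}$ and $R'_{ij}$ whenever $E_{ij}\ne0$ preserves their joint law and the matrix $A-E$, and it reverses the sign of $E_{ij}$. So, conditionally on $A-E$ and on all $|E_{ij}|$, the signs of the non-zero entries of $E$ are independent and uniform.

Divide the matrices and the data by $T$, and rename $A-E$ as $M$. By Hoeffding's inequality and the bound on $\|R\|_{\mathsf c}$, the conditioning a.a.s. leaves us with
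$$A=M+E,\qquad\|M\|_{\mathsf c}\le2L,\qquad|E_{ij}|\le1,\qquad\|E_j\|_2^2\ge m/\kappa,$$
where $\kappa:=32K$. Only the signs of $E$ remain random.

### 6.2 The decoder

Let $\Sigma$ be the set of $2s$-sparse vectors of norm at most $1$, and put $\|z\|_*:=\max_{h\in\Sigma}\langle z,h\rangle$. Let $\Pi$ be the Euclidean projection onto $\mathcal C:=\operatorname{conv}(M\Sigma)$, and let $\Phi:=\mathrm{Id}-\Pi$. Both maps are $1$-Lipschitz. Set
$$d:=s\log(en/s),\quad\varepsilon:=\frac1{120\kappa},\quad\sigma:=c_0\sqrt{m/d},\quad D:=\operatorname{diag}(\|E_j\|_2^2),$$
where $c_0=c_0(K)$ is small. Write $H_s$ for the map retaining the $s$ entries of largest modulus.

Draw one Gaussian vector $\xi$. Start from $z=0$ and $t=C'(\|y\|_2+\delta)/\sqrt m$. By Lemma 3.4, a.a.s. $\|x\|_2\le t/2$ for a suitable $C'=C'(K)$. While $t\ge\delta/(\varepsilon\sqrt m)$, repeat the following two steps.

1. Compute a vector $q$ within $\varepsilon\sqrt m$ of $\Phi\big((y-Az)/t+\sigma\xi\big)$.
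2. Replace $z$ by $H_s(z+tD^{-1}E^\top q)$, and then $t$ by $t/2$.

Return $z$.

Step 1 takes $O(\operatorname{diam}(\mathcal C)^2/(\varepsilon^2m))=O(L^2s)$ iterations of the Frank–Wolfe method [14]. Each iteration maximises a linear function over $\mathcal C$, which amounts to selecting $2s$ largest entries. Since $L\le n/s$, the running time is as claimed.

Lemma 3.5, with parameter $\varepsilon/(2L)$, gives a set $\mathcal N\subset\Sigma$ with the following property. For each $h\in\frac12\Sigma$ there is $h_0\in\mathcal N$ with
$$h-h_0\in\varepsilon\Sigma,\qquad\|M(h-h_0)\|_2\le\varepsilon\sqrt m.$$
Again because $L\le n/s$, we have $|\mathcal N|\le e^{C_3d}$ with $C_3=C_3(K)$.

**Lemma 6.1.** *If $c_0$ is small enough, and $C$ is then large enough, the following a.a.s. hold.*

*(a) $\|(E^\top E-D)h\|_*\le\varepsilon m$ for all $h\in\Sigma$.*

*(b) $\|E^\top\Phi(Mh_0+\sigma\xi)\|_*\le\varepsilon m$ for all $h_0\in\mathcal N$.*

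*(c) $\|\Pi(Mh_0+\sigma\xi+Eh_0)-\Pi(Mh_0+\sigma\xi)\|_2\le\varepsilon\sqrt m$ for all $h_0\in\mathcal N$.*

Granting the lemma, we show that $\|x-z\|_2\le t/2$ is preserved by each round. This proves the theorem, since the events above involve neither $x$ nor $y$.

By (a), $\|Eh\|_2\le2\sqrt m$ on $\Sigma$. Equivalently, $\|E^\top e\|_*\le2\sqrt m\|e\|_2$ for all $e$.

Put $h:=(x-z)/t\in\frac12\Sigma$ and take the corresponding $h_0$. Then $(y-Az)/t$ is within $4\varepsilon\sqrt m$ of $Mh_0+Eh_0$. By (c),
$$q=Eh_0+\Phi(Mh_0+\sigma\xi)+e,\qquad\|e\|_2\le6\varepsilon\sqrt m.$$
Using (a), (b) and $D_{jj}\ge m/\kappa$, we obtain
$$\|D^{-1}E^\top q-h\|_*\le\kappa\varepsilon+\kappa\varepsilon+12\kappa\varepsilon+\varepsilon\le\tfrac18.$$

So $p:=z+tD^{-1}E^\top q$ has $\|p-x\|_*\le t/8$. On the union of the supports of $x$ and $H_sp$, the vector $H_sp$ is at least as close to $p$ as $x$ is. Hence $\|H_sp-x\|_2\le t/4$, as required. ∎

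### 6.3 Proof of Lemma 6.1

**(a)** For fixed $h,h'\in\Sigma$, the variable $\langle Eh,Eh'\rangle$ has mean $\langle h,Dh'\rangle$. It is a sum of $m$ independent terms of bounded sub-exponential norm. Bernstein's inequality bounds the probability of a deviation $\varepsilon m/2$ by $2e^{-c\varepsilon^2m}$. A union bound over $\frac14$-nets for all pairs of supports, of total size $e^{O(d)}$, gives (a).

**(b)** Condition on $\xi$, which a.a.s. has norm at most $2\sqrt m$. Since $Mh_0\in\mathcal C$, the vector $\varphi:=\Phi(Mh_0+\sigma\xi)$ has norm at most $2\sigma\sqrt m$. For fixed $h\in\Sigma$, Hoeffding's inequality gives
$$\mathbb P\{\langle Eh,\varphi\rangle>\varepsilon m/2\}\le\exp\big(-\varepsilon^2d/(32c_0^2)\big).\tag{6.1}$$
For small $c_0$, this survives a union bound over $\mathcal N$ and over $\frac12$-nets for all supports.

**(c)** We first bound the width of $\mathcal C$. The coordinates of $M^\top\xi$ are centred Gaussians of variance at most $\nu:=4L^2m$. By Jensen's inequality,
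$$\exp\Big(\frac{\mathbb E\|M^\top\xi\|_*^2}{8s\nu}\Big)\le\frac1{2s}\sum_j\mathbb E\,e^{(M^\top\xi)_j^2/(4\nu)}\le\frac ns .$$
Hence $w(\mathcal C)\le6L\sqrt{md}$.

The function $F(z):=\max_{p\in\mathcal C}(\langle z,p\rangle-\frac12\|p\|_2^2)$ is convex, and its gradient is $\Pi$. Fix $h_0$, put $\zeta:=Mh_0+\sigma\xi$, and define
$$G(g):=\mathbb E_\xi\big[F(\zeta+g)-F(\zeta)-\langle\Pi(\zeta),g\rangle\big].$$
The standard inequality for convex functions with $1$-Lipschitz gradient gives
$$\mathbb E_\xi\|\Pi(\zeta+g)-\Pi(\zeta)\|_2^2\le2G(g).\tag{6.2}$$
The function $G$ is non-negative and convex, with $1$-Lipschitz gradient. So $\|\nabla G\|_2^2\le2G$, and $\sqrt{2G}$ is $1$-Lipschitz.

By Jensen's inequality, $\mathbb EG(Eh_0)$ can only increase if each random sign is replaced by an independent $N(0,\pi/2)$ variable. It can only increase again if the coordinate variances are then raised to $\pi/2$. With $\sigma':=\sqrt{\sigma^2+\pi/2}$, this gives
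$$\mathbb EG(Eh_0)\le\mathbb EF(Mh_0+\sigma'\xi)-\mathbb EF(Mh_0+\sigma\xi)\le(\sigma'-\sigma)\,w(\mathcal C)\le\frac{w(\mathcal C)}\sigma\le\frac{6Ld}{c_0}.$$
Since $m\ge CLd$, the right side is at most $\varepsilon^2m/64$ for large $C$. This is the only step that needs the factor $L$ in the number of rows.

It follows that the signs lie with probability at least $\frac12$ in the convex set on which $\sqrt{2G(Eh_0)}\le\varepsilon\sqrt m/4$. Talagrand's inequality [22] states that a uniform sign vector is farther than $r$ from a convex set of probability at least $\frac12$ with probability at most $2e^{-r^2/16}$. The map from the signs to $Eh_0$ is linear and $1$-Lipschitz. Hence
$$\mathbb P\{\sqrt{2G(Eh_0)}>\varepsilon\sqrt m/2\}\le2e^{-\varepsilon^2m/256}.$$

Fix signs outside this exceptional event. The norm in (c) is a $2\sigma$-Lipschitz function of $\xi$, and by (6.2) its mean is at most $\varepsilon\sqrt m/2$. By Gaussian concentration, it exceeds $\varepsilon\sqrt m$ with probability at most the right side of (6.1). A union bound over $\mathcal N$ proves (c). ∎

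## 7. Concluding remarks and further research

Theorem 1.2 determines the worst-case effect of a seed on $\ell_1$-minimisation when $m=o(n)$. When $m$ is proportional to $n$, the polytope spanned by the columns is no longer close to a ball, and we do not expect Lemma 2.1 to give the exact answer. Finding the smoothed Donoho–Tanner curve in that regime, and the seeds that attain it, is a natural next problem.

The converse in Theorem 1.2 assumes $\lambda s\gg\ell^2$, which we have not tried to optimise. We also make no claim here that the linear dependence on $L$ in Theorem 1.5 is optimal.

## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 3.4.** Let $A:=M+R$. For a unit vector $x$, the variable $Y:=(Ax)_i$ has $\mathbb EY^2\ge1$ and $\mathbb EY^4\le8(K+3)(\mathbb EY^2)^2$. As in [1], the Paley–Zygmund inequality shows that $f_i(x):=\mathbf 1\{|(Ax)_i|\ge\frac12\}$ has mean at least some $p=p(K)>0$.

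An arrangement of $2m$ hyperplanes in $\mathbb R^k$ has at most $(C'm/k)^k$ faces. So, for fixed $A$, the vector $(f_i(x))_i$ takes at most $V:=\binom nk(C'm/k)^k$ values over $k$-sparse unit vectors $x$. Symmetrisation and the sub-gaussian maximal inequality give, for large $C$,
$$\mathbb E\sup_x\sum_i\big(\mathbb Ef_i(x)-f_i(x)\big)\le2\sqrt{2m\log V}\le pm/4 .$$
By the bounded differences inequality, the supremum is at most $pm/2$ with probability at least $1-e^{-p^2m/8}$. On that event, every such $Ax$ has at least $pm/2$ coordinates of modulus at least $\frac12$. ∎

**Proof of Lemma 3.5.** Round the coordinates of $u$ independently and without bias to adjacent lattice values. Then
$$\mathbb E\|A(u-u')\|_2^2\le\frac{\delta^2}k\sum_{j\in S}\|A_j\|_2^2\le\delta^2m\|A\|_{\mathsf c}^2,$$
so some outcome has the stated properties. The count follows by comparing the volume of a lattice cell with that of the ball of radius $D+1$. ∎

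**Proof of Lemma 3.6.** Fix a large $T$ and write $R=R^\le+R^>$, according to whether an entry has modulus at most $T$. Since $\log n=o(m)$, Hoeffding's inequality shows that a.a.s., for all $j$,
$$\|R_j^\le\|_2^2\ge(1-2K/T^2)m,\qquad|\langle M_j,R_j^\le\rangle|\le2Lm/T.$$
Tameness then gives $\|R_j^>\|_2^2\le3Km/T^2$. Hence $|\langle M_j,R_j\rangle|\le(2+\sqrt{3K})Lm/T$. As $T$ is arbitrary and $2L\le\lambda$, a.a.s. $\|A\|_{\mathsf c}^2\le(1+o(1))\lambda$.

Next apply Lemma 3.4 with $k:=\lfloor c'm/\ell\rfloor$, for a small constant $c'>0$. Note that $k\asymp\lambda s$.

Given $v\ne0$, let $Y$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $Y$ is $k$-sparse with mean $v$, so
$$c^2m\|v\|_2^2\le c^2m\,\mathbb E\|Y\|_2^2\le\mathbb E\|AY\|_2^2\le\|Av\|_2^2+\frac{2\lambda m}k\|v\|_1^2 .$$
This gives (3.2). ∎
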